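\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{T_{\mathrm{CFTP}}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\lest}{\leq_{\mathrm{st}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Speeding up the FMMR algorithm under Markov requests:\\
From the cover time to Kemeny's constant\\}
\vspace{4ex}
{\sl ABSTRACT}
\end{center}

\begin{small}
Dobrow and Fill showed that, for move-to-front on $n$ records with
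independent requests, a good initial state makes the FMMR perfect
sampling algorithm run in between $n-1$ and about $n\ln n$ steps,
whatever the request probabilities. We extend this speedup to requests
generated by an arbitrary Markov chain with positive transition
probabilities. The role of $n-1$ is taken by Kemeny's constant~$\kappa$
of the request chain. Every initial state needs at least $\kappa$ steps
on average. An explicit greedy initial state needs at most
$2\kappa\ln n+5\kappa+\sigma$, where $\sigma$ is the mean time that
coupling from the past (CFTP) takes to sample a single request. For
reversible requests the factor~$2$ becomes~$1$, which is best possible.
The running time of CFTP for the list has no bound in terms of $n$,
$\kappa$, and~$\sigma$. We also treat the Aldous--Broder chain on
spanning trees. There CFTP needs the cover time, while FMMR started from
a suitable Hamiltonian path needs at most $2\kappa+\sigma$ steps on
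average.
\medskip\par\noindent
{\em AMS\/} 2020 {\em subject classifications.\/} Primary 60J10;
secondary 60G40, 65C05, 68P10, 05C81.
\medskip\par\noindent
\end{small}

\section{Introduction and summary}\label{intro}

Coupling from the past (CFTP), due to Propp and Wilson~\cite{PW}, and the
rejection algorithm of Fill~\cite{Fill}, extended by Fill, Machida,
Murdoch, and Rosenthal~\cite{FMMR} (FMMR), both turn the transitions of a
Markov chain into an exact sample from its stationary distribution. Only
FMMR lets the user choose an initial state~$z$. Write $T_z$ for its
running time from~$z$, counted in Markov chain steps.

Building on the case study~\cite{FillMTF}, Dobrow and Fill~\cite{DF}
showed how much this choice can matter. For the move-to-front (MTF) chain
on lists of $n$ records with independent requests, $T_z$ is a sum of
independent geometric variables. It is stochastically smallest when $z$
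lists the records from least to most frequently requested. For that list,
which they call rev, Theorems~3.1 and~4.1 of~\cite{DF} give
\begin{equation}\label{old}
n-1\ \leq\ \EE\,T_{\rm rev}\ \leq\ n\sum_{r=2}^n\frac1r
\end{equation}
for all request probabilities, whereas CFTP can be arbitrarily slow.
They noted that their analysis depends on the exact solvability of MTF,
and they left open whether the speedup helps in any real application.

Later work has placed MTF among the random walks on hyperplane
arrangements~\cite{BD} and has studied optimal strong stationary times
and separation profiles for such walks \cite{Nest,FN}. In that work the
requests remain independent. MTF with Markov requests, a standard model
for locality of reference, was studied by Lam, Leung, and Siu~\cite{LLS}
and by Dobrow and Fill~\cite{DFMarkov}. We know of no earlier result on
the choice of initial state for FMMR in this model.

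Here we show that the speedup does not need independence. Let the
requests follow any transition matrix~$R$ with positive entries and
stationary distribution~$w$. Let $\kappa$ be Kemeny's constant of~$R$,
the mean time to hit a target drawn from~$w$. Let $\sigma$ be the mean
running time of CFTP for the $n$-state chain~$R$ itself. We construct a
list~$z^*$, in $O(n^3)$ arithmetic operations, such that
\begin{equation}\label{new}
\kappa\ \leq\ \min_z\EE\,T_z\ \leq\ \EE\,T_{z^*}\ \leq\
\kb\ln n+5\kappa+\sigma,
\end{equation}
where
\begin{equation}\label{kbar}
\kb:=\begin{cases}
\kappa&\text{if $R$ is reversible,}\\
\kappa+\min(\kappa,\sigma)&\text{otherwise.}
\end{cases}
\end{equation}
This is Theorem~\ref{main}. For independent requests we have
$\kb=\kappa=n-1$, $\sigma=1$, and $z^*={\rm rev}$. Then \eqref{new}
recovers the lower bound in~\eqref{old} exactly and the upper bound to
leading order. In general the upper bound is at most $n\sigma(\ln n+5)$,
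however rare some of the records may be.

The difficulty is that $T_z$ is now essentially a cover time conditioned
on the order in which the states are discovered, and the conditioning can
force the chain along long routes. Sorting the records by frequency can
cost order $n^2$ steps when order $n\ln n$ suffices
(Example~\ref{revfails}). The main new step is a greedy choice of~$z^*$
that charges the cost of each conditioned stage to a decrease in
\emph{unconditioned} exit times (Lemma~\ref{greedy}). It also yields a
conditional analogue of the cover time bound of Matthews~\cite{Matthews},
with the average hitting time in place of the maximal one
(Corollary~\ref{cover}).

We then apply the speedup to a chain for which CFTP was proposed as a
sampling method, the Aldous--Broder chain on spanning trees
\cite{Aldous,Broder}. Propp and Wilson~\cite{PWtree} applied CFTP to a
version of this chain and obtained a running time of the order of the
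cover time. We show that FMMR started from a Hamiltonian path takes the
time of Wilson's algorithm~\cite{Wilson}, plus at most the time needed to
sample one vertex. Table~1 collects the bounds.

\begin{center}
{\small Table 1. Mean running times. Here $q$ is the sum of the two
smallest $w_i$.}\\[1ex]
\small
\begin{tabular}{||l|l|l||l|}\hline
Chain & CFTP & FMMR, any start & FMMR, chosen start\\ \hline
MTF, independent \cite{DF} & $\geq\frac1{2q}-1$ & $\geq n-1$
 & $\leq n\ln n$\\[.5ex]
MTF, reversible $R$ & $\geq\frac1{2q}-1$ & $\geq\kappa$
 & $\leq\kappa\ln n+5\kappa+\sigma$\\[.5ex]
MTF, general $R$ & $\geq\frac1{2q}-1$ & $\geq\kappa$
 & $\leq\kb\ln n+5\kappa+\sigma$\\[.5ex]
Spanning trees & $\geq\frac1{2\min w_i}-1$ & $\geq\kappa$
 & $\leq2\kappa+\sigma$\\[.5ex] \hline
\end{tabular}
\end{center}

These results have three limits. We do not claim that $z^*$ is exactly
optimal for each~$R$, as rev is for independent requests. For
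nonreversible~$R$ we do not know whether $\kb$ can be replaced
by~$\kappa$. Finally, as in~\cite{DF}, we count Markov chain steps and do
not claim to outperform specialized samplers; for trees we match Wilson's
algorithm and do not beat it.

Section~\ref{ps} recalls the algorithms and collects facts about the
request chain. Section~\ref{mtf} describes how the running time depends
on the initial list. The main theorem and examples are in
Section~\ref{speedup}, and spanning trees are treated in
Section~\ref{trees}.

\section{Perfect sampling}\label{ps}

\subsection{CFTP and FMMR}\label{algs}

Consider a finite irreducible aperiodic chain with stationary
distribution~$\pi$, given by a transition rule $X_s=\phi(X_{s-1},U_s)$
with $(U_s)$ i.i.d. Put
$$
F_t:=\phi(\cdot,U_0)\circ\cdots\circ\phi(\cdot,U_{-t+1}).
$$
The running time $\Tc$ of CFTP is the least $t$ for which $F_t$ is
constant. It is either almost surely finite or almost surely infinite. In
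the first case the constant value~$X_0$ has law~$\pi$. If $\theta$
denotes the shift $(U_0,U_{-1},\ldots)\mapsto(U_{-1},U_{-2},\ldots)$,
then $X_{-t}:=X_0\circ\theta^t$ is a stationary trajectory driven by
the~$U_s$.

FMMR runs the time-reversed chain from $X_0=z$ and draws each $U_s$ from
its conditional law given $X_s=\phi(X_{s-1},U_s)$. It stops at the least
$t=T_z$ for which $F_t$ is constant and returns~$X_{-t}$. The output has
law~$\pi$ and is independent of~$T_z$. If the rule never coalesces, then
$T_z=\infty$. Otherwise we use the following result.

\begin{theorem}[\cite{FMMR}; Theorem 2.3 of \cite{DF}]\label{connection}
For every state~$z$, $\Lc(T_z)=\Lc(\Tc\,|\,X_0=z)$.
\end{theorem}

\subsection{The request chain}

Throughout, $V=\{1,\ldots,n\}$ with $n\geq3$, and $R$ is a stochastic
matrix on~$V$ with stationary row vector~$w$. Unless stated otherwise,
all entries of~$R$ are positive. Let $\tau_B\geq0$ be the hitting time of
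$B\subseteq V$ by the $R$-chain, and put
$$
m_j:=\sum_iw_i\,\EE_i\tau_j,\qquad \kappa:=\sum_jw_j\,\EE_i\tau_j.
$$
For a nonempty proper subset $A$ of~$V$, let $R_A$ be the restriction of
$R$ to $A\times A$. Define
$$
G_A:=(I-R_A)^{-1},\qquad
u_A(v):=\sum_jG_A(v,j)=\EE_v\tau_{V\setminus A},
$$
both extended by zero outside~$A$, and let $u_\emptyset:=0$.

We recall some standard identities (see Chapter~2 of~\cite{AF}). The
matrix $Z:=\sum_{t\geq0}(R^t-\one w)$ satisfies $(I-R)Z=I-\one w$,
$Z\one=0$, and $wZ=0$. Fix $v\in A$, and let $\nu$ be the law of the
first state outside~$A$ for the chain started at~$v$. Then
$G_A(v,\cdot)(I-R)=\delta_v-\nu$, and multiplication by~$Z$ gives
\begin{equation}\label{occ}
G_A(v,j)=w_ju_A(v)+Z(v,j)-\sum_b\nu(b)Z(b,j),\qquad j\in V.
\end{equation}
Taking $A=V\setminus\{j\}$, and then summing, we get
\begin{equation}\label{hit}
w_j\,\EE_i\tau_j=Z(j,j)-Z(i,j),\qquad w_jm_j=Z(j,j),\qquad
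\kappa=\tr Z=\sum_jw_jm_j.
\end{equation}
So $\kappa$ does not depend on~$i$, and $\kappa$ and the $m_j$ are
unchanged by time reversal. Taking $j=v$ in~\eqref{occ} now gives
\begin{equation}\label{diag}
G_A(v,v)=w_v\Bigl(u_A(v)+\sum_b\nu(b)\,\EE_b\tau_v\Bigr).
\end{equation}
Averaging $\EE_i\tau_j\leq\EE_i\tau_k+\EE_k\tau_j$ over $k\sim w$ gives
\begin{equation}\label{tri}
\EE_i\tau_j\leq\kappa+m_j.
\end{equation}

A \emph{request rule} is a random map $U:V\to V$ with
$P(U(i)=j)=R(i,j)$. We fix one that coalesces; for instance, the values
$U(i)$ may be independent. Apply Section~\ref{algs} to the $R$-chain with
this rule. Write $(\xi_t)_{t\leq0}$ for the stationary trajectory, $S$
for the running time of CFTP, and $S_i$ for that of FMMR from~$i$. By
Theorem~\ref{connection},
\begin{equation}\label{sigma}
\sigma:=\EE\,S=\sum_iw_i\,\EE\,S_i.
\end{equation}

\begin{lemma}\label{request}
{\rm(a)} Let $L$ be a finite stopping time for $(\xi_0,\xi_{-1},\ldots)$.
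Given $(\xi_0,\ldots,\xi_{-L})$ with $\xi_{-L}=i$, the variable
$S\circ\theta^L$ has the law of~$S_i$.

{\rm(b)} $\EE\,S_i\leq\kappa+\sigma$ for every~$i$.

{\rm(c)} $\EE_i\tau_j\leq m_j+\EE\,S_j$ for all $i$ and~$j$.

{\rm(d)} $\kappa\leq(n-1)\sigma$.
\end{lemma}

\begin{proof}
(a) We have $\xi_{-t}=\xi_0\circ\theta^t$. On $\{\xi_{-t}=i\}$ the
variables $\xi_{-t+1},\ldots,\xi_0$ are functions of
$U_{-t+1},\ldots,U_0$, which are independent of the shifted sequence.
Decompose according to the value~$t$ of~$L$ and apply
Theorem~\ref{connection}.

(b) Let $L$ be the least $t$ with $\xi_{-t}=j$. Since
$S\leq L+S\circ\theta^L$, part~(a) gives
$\EE\,S_i\leq\EE[L\,|\,\xi_0=i]+\EE\,S_j$. Average over $j\sim w$, using
\eqref{sigma} and the invariance of~$\kappa$ under reversal.

(c) We have $R^t(i,j)\geq P(S\leq t,\ \xi_0=j)=w_jP(S_j\leq t)$.
By~\eqref{hit},
$$
\EE_i\tau_j-m_j=\sum_{t\geq0}\Bigl(1-\frac{R^t(i,j)}{w_j}\Bigr)
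\leq\sum_{t\geq0}P(S_j>t)=\EE\,S_j.
$$

(d) The trace of $R^t$ is the mean number of fixed points of
$U_0\circ\cdots\circ U_{-t+1}$, and a constant map has exactly one. Hence
$\tr R^t-1\leq(n-1)P(S>t)$. Sum over $t\geq0$.
\end{proof}

\section{Move-to-front with Markov requests}\label{mtf}

A state is a list $z=(z_1,\ldots,z_n)$ of the elements of~$V$. Its front
record $z_1$ is the one last requested. In one step, record~$j$ is
requested with probability $R(z_1,j)$ and is moved to the front. This
chain is irreducible and aperiodic. We use the transition rule
\begin{equation}\label{rule}
\phi(z,U):={\rm move}_{U(z_1)}(z),
\end{equation}
where $U$ is the request rule.

Read the stationary requests backward from time~$0$. Let
$0=L_1<\cdots<L_n$ be the values of~$t$ at which $\xi_{-t}$ is a record
not seen before. Put $O:=(\xi_{-L_1},\ldots,\xi_{-L_n})$, which is the
stationary list at time~$0$. For $1\leq r\leq n-1$ put
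$$
\ell_r:=L_{r+1}-L_r,\qquad J_r:=\xi_{-L_{r+1}+1}.
$$
Given a list~$z$, let $A_r:=\{z_1,\ldots,z_r\}$, and write $R_r$, $G_r$,
$u_r$ for $R_{A_r}$, $G_{A_r}$, $u_{A_r}$. Define row vectors on~$A_r$ by
$$
p_r:=R(z_{r+1},\cdot)|_{A_r},\qquad h_r:=p_rG_r.
$$
Both are positive.

The next lemma combines two known devices. One is the decomposition at
last requests that underlies the stationary distribution of this chain
(see~\cite{DFMarkov}). The other is the telescoping product of Green
functions from the analysis of Wilson's algorithm (see~\cite{Marchal}).

\begin{lemma}\label{stages}
{\rm(a)} Given $O=z$, the $\ell_r$ are independent, with
\begin{equation}\label{law}
P(\ell_r=k\,|\,O=z)=\frac{(p_rR_r^{k-1})(z_r)}{h_r(z_r)},\qquad k\geq1.
\end{equation}

{\rm(b)} For $\rho\in V$ and $A=V\setminus\{\rho\}$ there is a random
variable $W_\rho$ with
\begin{equation}\label{W}
\EE\,s^{W_\rho}=s^{n-1}\frac{\det(I-R_A)}{\det(I-sR_A)},\qquad
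\EE\,W_\rho=\tr G_A=\kappa+m_\rho.
\end{equation}
Given $O=z$ and the values of all the $J_r$, the variable $L_n$ is
stochastically at least $W_{z_n}$. It has exactly the law of $W_{z_n}$ if
$J_r=z_r$ for all~$r$.
\end{lemma}

\begin{proof}
On $\{O=z\}$ the request chain is at $z_{r+1}$ at time $-L_{r+1}$. It
then stays in~$A_r$ through time $-L_r$, when it is at~$z_r$. So for
$j_r\in A_r$ and $k_r\geq1$,
\begin{equation}\label{joint}
P(O=z;\ J_r=j_r,\ \ell_r=k_r\text{ for all }r)
=w_{z_n}\prod_{r=1}^{n-1}p_r(j_r)\,R_r^{k_r-1}(j_r,z_r).
\end{equation}
Summing over the $j_r$ proves~(a).

For (b), let $G_r^{(s)}:=(I-sR_r)^{-1}$. By~\eqref{joint}, given $O=z$
and $J_r=j_r$ for all~$r$, the $\ell_r$ are independent with generating
functions
$$
\frac{s\,G_r^{(s)}(j_r,z_r)}{G_r(j_r,z_r)}
=\frac{f_r(s)}{f_r(1)}\cdot\frac{s\,G_r^{(s)}(z_r,z_r)}{G_r(z_r,z_r)},
\qquad
f_r(s):=\EE_{j_r}\bigl[s^{\tau_{z_r}};\ \tau_{z_r}<\tau_{V\setminus A_r}\bigr].
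$$
Both factors are probability generating functions, and the first is~$1$
if $j_r=z_r$. By Cramer's rule,
$G_r^{(s)}(z_r,z_r)=\det(I-sR_{r-1})/\det(I-sR_r)$, with the empty
determinant equal to~$1$. So the product of the second factors is the
generating function in~\eqref{W}. Its derivative at $s=1$ is
$n-1+\tr(R_AG_A)=\tr G_A$. By~\eqref{diag} this equals
$\sum_vw_v(\EE_v\tau_\rho+\EE_\rho\tau_v)=m_\rho+\kappa$.
\end{proof}

We write $\lest$ for stochastic order.

\begin{theorem}\label{runtime}
Let $C_z$ be the sum of independent variables with the laws~\eqref{law},
$1\leq r\leq n-2$, and let $S_{z_{n-1}}$ be independent of~$C_z$. Then
$$
C_z\ \lest\ T_z\ \lest\ C_z+S_{z_{n-1}}.
$$
\end{theorem}

\begin{proof}
Write $L=L_{n-1}$ and $z=O$. We claim that
\begin{equation}\label{sandwich}
L\leq\Tc\leq L+S\circ\theta^L.
\end{equation}
If $t<L$, then neither $z_{n-1}$ nor $z_n$ occurs among
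$\xi_{-t},\ldots,\xi_0$. Two lists at time~$-t$ that begin with
$\xi_{-t}$ and order these two records differently therefore still differ
at time~$0$.

If $t=L+S\circ\theta^L$, then every trajectory started at time~$-t$ has
front record $\xi_{-L}=z_{n-1}$ at time~$-L$. Afterward it receives the
requests $\xi_{-L+1},\ldots,\xi_0$. These put $z_1,\ldots,z_{n-2}$ in
front, in that order, and leave $z_{n-1}$ ahead of~$z_n$. This
proves~\eqref{sandwich}.

The list $O$ is determined by $(\xi_0,\ldots,\xi_{-L})$. Condition on it,
and apply Theorem~\ref{connection} and Lemmas \ref{request}(a)
and~\ref{stages}(a).
\end{proof}

\begin{remark}
(a) For independent requests, $R=\one w$, take $U$ to be a random
constant map. Then $S=1$, the upper bound in~\eqref{sandwich} is an
equality, and \eqref{law} is the Geometric$(1-w(A_r))$ law. This is
Theorem~3.1(a) of~\cite{DF}.

(b) By~\eqref{joint}, $\pi(z)=w_{z_n}\prod_rh_r(z_r)$. Each list has $n$
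predecessors, so a step of the reversed chain takes polynomially many
arithmetic operations. The requests along a forward trajectory depend
only on its initial front record, so coalescence can be checked from $n$
request sequences.
\end{remark}

\section{Speedup results for Markov MTF}\label{speedup}

\subsection{General request chains}

We build the initial list $z^*=(z_1,\ldots,z_n)$ from the back, breaking
ties arbitrarily.
\begin{quote}
Let $z_n$ minimize~$m_j$. For $r=n-1,\ldots,1$, let $z_r$ be the
remaining record~$x$ that minimizes the mean time for the request chain,
started at $z_{r+1}$, to return to $\{x,z_{r+1},\ldots,z_n\}$ at a
positive time.
\end{quote}
For independent requests each choice is the most frequent remaining
record, so $z^*={\rm rev}$. Recall $\kb\leq2\kappa$ from~\eqref{kbar}.

\begin{theorem}\label{main}
Let $R$ be any stochastic matrix on $n\geq3$ records with positive
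entries.

{\rm(a)} For every initial list~$z$ we have $\EE\,T_z\geq\kappa$. This
holds for every transition rule for the list chain, whether or not it has
the form~\eqref{rule}.

{\rm(b)} For the rule~\eqref{rule},
$$
\EE\,T_{z^*}\ \leq\ \kb\ln n+5\kappa+\sigma\ \leq\ n\sigma(\ln n+5).
$$

{\rm(c)} For the same rule, with $M:=\kb\ln n+4\kappa$ and any $a>0$,
$$
P\bigl(T_{z^*}>M+2a\sqrt{\kappa M}+a^2(\kappa+\sigma)\bigr)\leq2/a^2.
$$

{\rm(d)} For the same rule, $\EE\,\Tc\geq\frac1{2q}-1$, where $q$ is the
sum of the two smallest~$w_i$.
\end{theorem}

Two lemmas prepare for the upper bound. The first removes the
conditioning from each stage.

\begin{lemma}\label{greedy}
For $z=z^*$ and $1\leq r\leq n-1$,
$$
\EE[\ell_r\,|\,O=z^*]\ \leq\ \sum_{v\in A_r}
\frac{G_r(v,v)}{u_r(v)}\,\bigl(u_r(v)-u_{r-1}(v)\bigr).
$$
\end{lemma}

\begin{proof}
The set $A_r$ and the quantities $G_r,u_r,p_r,h_r$ are determined before
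$z_r$ is chosen. Drop the subscript~$r$ on these, and put
$\mu(v):=G(v,v)/u(v)$. For $v,x\in A$, the chain started at~$v$ hits $x$
before leaving~$A$ with probability $G(v,x)/G(x,x)$. By the strong Markov
property,
\begin{equation}\label{drop}
u(v)-u_{A\setminus\{x\}}(v)=\frac{G(v,x)}{G(x,x)}\,u(x)
=\frac{G(v,x)}{\mu(x)}.
\end{equation}
The mean return time in the definition of~$z^*$ is therefore
$$
1+\sum_vp(v)\,u_{A\setminus\{x\}}(v)
=1+\sum_vp(v)u(v)-\frac{h(x)}{\mu(x)}.
$$
So $x=z_r$ maximizes $h/\mu$ over~$A$. In other words,
$h(v)/h(z_r)\leq\mu(v)/\mu(z_r)$ for every $v\in A$. Since
$\sum_{k\geq1}kR_A^{k-1}=G^2$, formula~\eqref{law} gives
$$
\EE[\ell_r\,|\,O=z^*]=\frac{(hG)(z_r)}{h(z_r)}
=\sum_v\frac{h(v)}{h(z_r)}\,G(v,z_r)
\leq\sum_v\mu(v)\,\frac{G(v,z_r)}{\mu(z_r)}.
$$
By~\eqref{drop} with $x=z_r$, this is the stated bound.
\end{proof}

Each step of the construction thus needs only the matrix~$G_r$. The
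update
$$
G_{r-1}(i,j)=G_r(i,j)-G_r(i,z_r)G_r(z_r,j)/G_r(z_r,z_r)
$$
shows that $z^*$ can be found in $O(n^3)$ arithmetic operations.

The second lemma bounds the coefficients in Lemma~\ref{greedy} by numbers
that do not depend on the stage.

\begin{lemma}\label{coeff}
There are numbers $c_v>0$ with $\sum_vc_v\leq\kb$ such that, for every
proper subset $A$ of~$V$ and every $v\in A$,
$$
G_A(v,v)\leq c_v+2w_vu_A(v).
$$
\end{lemma}

\begin{proof}
If $R$ is not reversible, take $c_v:=w_v\max_b\EE_b\tau_v$. The bound on
$G_A(v,v)$ follows from~\eqref{diag}. By \eqref{tri} and~\eqref{hit},
$\sum_vc_v\leq2\kappa$. By Lemma~\ref{request}(c) and~\eqref{sigma},
$\sum_vc_v\leq\kappa+\sigma$.

If $R$ is reversible, take $c_v:=w_vm_v$, so that $\sum_vc_v=\kappa$. The
operator $Z$ is self-adjoint on $\ell^2(w)$. Its eigenvalues are $0$ and
the numbers $1/(1-\lambda)>0$, where $\lambda\neq1$ is an eigenvalue
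of~$R$. Hence $D(i,j):=Z(i,j)/w_j$ is a symmetric positive semidefinite
matrix, with $D(v,v)=m_v$. Extend $D$ bilinearly to measures, and let
$\nu$ be as in~\eqref{occ}. For $j\notin A$, identity~\eqref{occ} reads
$D(\nu,j)=u_A(v)+D(v,j)$. Averaging over $j\sim\nu$ gives
$D(\nu,\nu)=u_A(v)+D(v,\nu)$. Then \eqref{occ} with $j=v$ yields
$$
\frac{G_A(v,v)}{w_v}=u_A(v)+m_v-D(\nu,v)=2u_A(v)+m_v-D(\nu,\nu)
\leq2u_A(v)+m_v.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) We may assume that the rule coalesces. Construct the stationary list
trajectory $(X_t)_{t\leq0}$ from this rule as in Section~\ref{algs}, and
let $\xi_t$ be the front record of~$X_t$. Then $\xi$ is a stationary
$R$-chain and $X_0=O$, so Lemma~\ref{stages} applies. Let
$$
N_t:=\min\{s\geq0:\xi_{-t-s}=z_n\}.
$$
This variable is a function of $U_{-t},U_{-t-1},\ldots$ and has
mean~$m_{z_n}$. The event $\{\Tc=t,\ X_0=z\}$ is determined by
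$U_{-t+1},\ldots,U_0$, so it is independent of~$N_t$. Hence
$\EE[N_{\Tc}\,|\,X_0=z]=m_{z_n}$. On $\{X_0=z\}$ the time $L_n$ is the
least $t$ with $\xi_{-t}=z_n$, so $L_n\leq\Tc+N_{\Tc}$. By
Lemma~\ref{stages}(b) and Theorem~\ref{connection},
$$
\kappa+m_{z_n}\leq\EE[L_n\,|\,O=z]\leq\EE\,T_z+m_{z_n}.
$$

(b) Let $z=z^*$ and $\rho=z_n$. By~\eqref{hit} we have
$m_\rho\leq\kappa$. Using~\eqref{tri}, for each~$v$,
$$
0=u_0(v)\leq u_1(v)\leq\cdots\leq u_{n-1}(v)=\EE_v\tau_\rho\leq2\kappa.
$$
The function $\psi_v(s):=\min(1,c_v/s)+2w_v$ is nonincreasing in $s>0$.
For $v\in A_r$, Lemma~\ref{coeff} and the inequality
$G_r(v,v)\leq u_r(v)$ give $G_r(v,v)/u_r(v)\leq\psi_v(u_r(v))$. Sum
Lemma~\ref{greedy} over~$r$ and compare with an integral:
\begin{align*}
\EE[L_n\,|\,O=z^*]
&\leq\sum_v\ \sum_{r:\,v\in A_r}\psi_v(u_r(v))\bigl(u_r(v)-u_{r-1}(v)\bigr)
\leq\sum_v\int_0^{\EE_v\tau_\rho}\psi_v(s)\,ds\\
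&\leq\sum_vc_v\Bigl(1+\ln\frac{2\kappa}{c_v}\Bigr)+2m_\rho.
\end{align*}
The last step uses $c_v\leq\kb\leq2\kappa$. Apply $1+\ln y\leq y$ with
$y=2\kappa/(nc_v)$. It bounds the $v$th summand by $c_v\ln n+2\kappa/n$,
and therefore
\begin{equation}\label{coverbound}
\EE[L_n\,|\,O=z^*]\leq\kb\ln n+4\kappa=M.
\end{equation}
In particular $\EE\,C_{z^*}\leq M$. Theorem~\ref{runtime} and
Lemma~\ref{request}(b) now give the first inequality in~(b). The second
holds because $\kb\leq\kappa+\sigma\leq n\sigma$, by
Lemma~\ref{request}(d).

(c) Keep $z=z^*$, fix~$r$, and write $G=G_r$ and $h=h_r$. Counting only
the visits to~$v$ from the first visit to~$i$ onward, we have
$G(j,i)G(i,v)/G(i,i)\leq G(j,v)$. Multiplying by $p_r(j)$ and summing
over~$j$ gives $h(i)G(i,v)\leq G(i,i)h(v)$. So $hG\leq(\tr G)\,h$
entrywise, and $\tr G\leq\tr G_{n-1}\leq2\kappa$ by~\eqref{W}. Since
$\sum_kk(k+1)R_r^{k-1}=2G^3$,
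$$
\EE[\ell_r^2\,|\,O=z^*]\leq\frac{2(hG^2)(z_r)}{h(z_r)}
\leq4\kappa\,\EE[\ell_r\,|\,O=z^*].
$$
Thus $C_{z^*}$ has variance at most $4\kappa M$. In
Theorem~\ref{runtime}, apply Chebyshev's inequality to $C_{z^*}$ and
Markov's inequality to~$S_{z_{n-1}}$.

(d) If $L_{n-1}\leq t$, then one of the two rarest records occurs among
$\xi_{-t},\ldots,\xi_0$. This has probability at most $(t+1)q$.
By~\eqref{sandwich},
$$
\EE\,\Tc\geq\sum_{k\geq1}(1-kq)^+\geq\int_1^{1/q}(1-sq)\,ds
\geq\frac1{2q}-1.
$$
\end{proof}

The core of the proof is a statement about cover times.

\begin{corollary}\label{cover}
Consider a chain on $n\geq3$ states with positive transition
probabilities and Kemeny's constant~$\kappa$. For an ordering~$z$ of the
states, let $c(z)$ be the mean cover time from~$z_1$, given that the
states are first visited in the order~$z$. Then
$$
\kappa\leq\min_zc(z)\leq\kappa(2\ln n+4).
$$
For a reversible chain the upper bound improves to $\kappa(\ln n+4)$.
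\end{corollary}

\begin{proof}
Let $R$ be the time reversal of the chain, so that
$c(z)=\EE[L_n\,|\,O=z]$. Apply Lemma~\ref{stages}(b)
and~\eqref{coverbound}.
\end{proof}

\subsection{Specific examples of request chains}

\begin{example}[Requests with restarts]
Let $R=(1-\alpha)Q+\alpha\one\eta$, where $Q$ is any stochastic matrix,
$\eta$ is a positive probability vector, and $0<\alpha\leq1$. With
probability~$\alpha$ let $U$ be a constant drawn from~$\eta$, and
otherwise let it follow~$Q$. Then $\sigma\leq1/\alpha$, so
$$
\EE\,T_{z^*}\leq\frac n\alpha\,(\ln n+5)
$$
uniformly in $Q$ and~$\eta$. If $\eta_i\propto\beta^i$ for a fixed
$0<\beta<1$ and $\eta Q=\eta$, then $w=\eta$. By
Theorem~\ref{main}(d), CFTP then needs at least order $\beta^{-n}$ steps.
\end{example}

\begin{example}[Sharpness]
In the previous example take $Q=I$ and $\eta$ uniform. Then $R$ is
reversible, $\sigma=1/\alpha$, and $\kappa=(n-1)/\alpha$. For every~$z$
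the law~\eqref{law} is Geometric$(\alpha(n-r)/n)$. By
Theorem~\ref{runtime},
$$
\EE\,T_z\geq\frac n\alpha\sum_{k=2}^{n-1}\frac1k
\geq n\sigma(\ln n-1)\geq\kappa(\ln n-1).
$$
So neither leading term in Theorem~\ref{main}(b) can be multiplied by a
constant less than~$1$. Part~(a) is also sharp. For independent requests
with $\max_iw_i\to1$ we have $\EE\,T_{\rm rev}\to n-1=\kappa$, as
observed in~\cite{DF}.
\end{example}

\begin{example}[Sorting by frequency fails]\label{revfails}
Let $R(n,n)=1/2$ and $R(n,j)=j/(n(n-1))$ for $j<n$. For $i,j<n$, let
$R(i,j)=\epsilon$ if $j\in\{1,i+1\}$ and $R(i,j)=\epsilon^n$ otherwise.
Give the remaining mass of row~$i$ to $R(i,n)$. As $\epsilon\to0$ we have
$w_j/w_n\to R(n,j)$ for $j<n$. So for small~$\epsilon$ the list in
increasing order of frequency is $z=(1,\ldots,n)$.

For $r\leq n-2$, the path $r+1\to1\to2\to\cdots\to r$ contributes
$\epsilon^r$ to $h_r(r)$, and all other paths together contribute
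$O(\epsilon^{r+1})$. The law~\eqref{law} therefore concentrates at~$r$,
and
$$
\liminf_{\epsilon\to0}\EE\,T_z\geq\binom{n-1}2.
$$
On the other hand, $R(i,n)\geq1/2$ for all~$i$ when $\epsilon$ is small.
We may thus take $U\equiv n$ with probability~$1/2$. Then $\sigma\leq2$
and $\EE\,T_{z^*}\leq2n(\ln n+5)$.
\end{example}

\begin{remark}
(a) The upper bound must contain a term that depends on the request rule.
A doubly stochastic~$R$ has a rule consisting of permutations, and with
that rule the lists never coalesce.

(b) The bounds do not involve the size of the smallest entry of~$R$, but
positivity cannot simply be dropped. Take a center~$c$ and three leaves.
Let each leaf move to~$c$, and let $c$ move to each leaf with
probability~$\epsilon$ and otherwise stay put. Then $\sigma$ and $\kappa$
remain bounded as $\epsilon\to0$. Every list with $\pi(z)>0$ has
$c\in A_2$, and the proof of Theorem~\ref{runtime} still gives
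$$
\EE\,T_z\geq\frac{G_2^2(c,z_2)}{G_2(c,z_2)}\geq G_2(c,c)
=\frac1{2\epsilon}.
$$
\end{remark}

\section{Random spanning trees}\label{trees}

In this section a \emph{tree} is a rooted spanning tree on~$V$ with its
arcs directed toward the root. The weight $\wt(\gamma)$ of a
tree~$\gamma$ is the product of $R(i,j)$ over its arcs $i\to j$. The tree
chain \cite{Aldous,AT,Broder} has the following transition rule. Let $i$
be the root and $j=U(i)$. If $j=i$, do nothing. Otherwise add the arc
$i\to j$ and delete the arc out of~$j$, so that $j$ becomes the root.

The reversed chain is equally simple.
\begin{quote}
From a tree with root~$j$, draw $v$ from $R(j,\cdot)$. If $v=j$, do
nothing. Otherwise add the arc $j\to v$, and delete the arc $i\to j$ that
enters $j$ on the resulting cycle. The new root is~$i$.
\end{quote}
Indeed, the nontrivial moves of the two kinds are inverse to each other.
If a forward move takes $\gamma$ to $\gamma'$ by adding $i\to j$ and
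deleting $j\to v$, then $\wt(\gamma)R(i,j)=\wt(\gamma')R(j,v)$. This
identifies the reversal and shows that $\pi\propto\wt$ is stationary.

A \emph{Hamiltonian path from}~$\rho$ is a tree
$z_n\to z_{n-1}\to\cdots\to z_1$ with $z_n=\rho$. Recall $W_\rho$
from~\eqref{W}. By Marchal~\cite{Marchal}, it has the law of the number
of steps of Wilson's algorithm for~$R$ with root~$\rho$.

\begin{theorem}\label{treethm}
{\rm(a)} For every initial tree~$\gamma$,
$\EE\,T_\gamma\geq\kappa+\min_jm_j$.

{\rm(b)} If $\gamma$ is a Hamiltonian path from~$\rho$, then
$$
W_\rho\ \lest\ T_\gamma\ \lest\ W_\rho+S_\rho,
$$
with independent summands. The bound $\EE\,T_\gamma\leq2\kappa+\sigma$
holds on average over $\rho\sim w$, and hence for some~$\rho$.

{\rm(c)} $\EE\,\Tc$ is at least the mean cover time of the stationary
$R$-chain, which is at least $\frac1{2\min_iw_i}-1$.
\end{theorem}

\begin{proof}
We first show that
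\begin{equation}\label{treesandwich}
L_n\leq\Tc\leq L_n+S\circ\theta^{L_n}.
\end{equation}
Write $z=O$. If $t<L_n$, then a trajectory with root $\xi_{-t}$ at
time~$-t$ keeps its arc out of~$z_n$ through time~$0$. Since $n\geq3$,
two trees with that root can differ in that arc, so $\Tc>t$.

If $t=L_n+S\circ\theta^{L_n}$, then the root of every trajectory started
at time~$-t$ follows $\xi$ from time $-L_n$ on. At time~$0$, each arc
records the last exit of~$\xi$ from its tail. So every trajectory ends at
the tree~$X_0$ with arcs $z_{r+1}\to J_r$, $1\leq r\leq n-1$. This
proves~\eqref{treesandwich}. Since the rule coalesces and $\pi$ is
positive, the chain is irreducible and aperiodic, and
Theorem~\ref{connection} applies.

The tree $X_0$ is a function of $O$ and the~$J_r$. Part~(a) therefore
follows from \eqref{treesandwich} and Lemma~\ref{stages}(b).

Every arc of $X_0$ points to a vertex that comes earlier in~$O$. Hence
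$X_0$ is the path $z_n\to\cdots\to z_1$ if and only if $O=z$ and
$J_r=z_r$ for all~$r$. This event is determined by
$(\xi_0,\ldots,\xi_{-L_n})$. The stochastic bounds in~(b) now follow from
\eqref{treesandwich} and Lemmas \ref{stages}(b) and~\ref{request}(a).
Also
$$
\sum_\rho w_\rho\,(\kappa+m_\rho+\EE\,S_\rho)=2\kappa+\sigma.
$$

For (c), $L_n\leq t$ exactly when $\xi_{-t},\ldots,\xi_0$ cover~$V$. By
stationarity, $L_n$ has the law of the cover time. The last bound is
proved as in Theorem~\ref{main}(d), using the single rarest vertex.
\end{proof}

If the root is prescribed, then neither the request rule nor positivity
is needed. The initial path may even use arcs of weight zero.

\begin{proposition}\label{fixedroot}
Let $R$ be any irreducible stochastic matrix on~$V$. Start from any
Hamiltonian path from~$\rho$ in the complete directed graph on~$V$, and
apply the reversed moves until the first time~$N$ at which $\rho$ is the
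root. Then $N$ has the generating function in~\eqref{W}. The final
tree~$\Gamma$ is independent of~$N$, and its law is proportional to $\wt$
on the trees rooted at~$\rho$.
\end{proposition}

\begin{proof}
Suppose first that $R$ is positive, and condition the stationary
trajectory on $X_0$ being the given path. Then $N=L_n$, which has the law
of~$W_\rho$, and $\Gamma=X_{-L_n}$. The tree $X_{-t}$ is a fixed function
of $(\xi_{-t},\xi_{-t-1},\ldots)$. By the strong Markov property of the
reversed request chain, $\Gamma$ is independent of~$N$ and has law
$\pi(\cdot\,|\,\text{root}=\rho)$.

Let $A=V\setminus\{\rho\}$. By the matrix-tree theorem, the trees rooted
at~$\rho$ have total weight $\det(I-R_A)$. So for each such
tree~$\gamma$,
$$
\sum_kP(N=k,\ \Gamma=\gamma)\,s^k
=\frac{s^{n-1}\wt(\gamma)}{\det(I-sR_A)}.
$$
On both sides the coefficient of $s^k$ is a polynomial in the entries
of~$R$. By continuity the identity holds, as one of power series, for
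every stochastic~$R$. If $R$ is irreducible, then $R_A$ has spectral
radius less than~$1$, so the series converges at $s=1$. Summing over
$\gamma$ shows that $N$ is finite and has the stated generating function.
The product form of the right side gives the independence and the law
of~$\Gamma$.
\end{proof}

\begin{remark}
Other links between the Aldous--Broder and Wilson algorithms are given in
\cite{HLT,NIF}. Theorem~\ref{treethm} shows that the known improvement
from the cover time to the mean hitting time can be obtained within the
tree chain itself, by the device of~\cite{DF}: replace CFTP by FMMR and
choose the initial state well.
\end{remark}

\end{document}
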